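# A sharp sample-size threshold for the BIC in model-based clustering with exponentially many random populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many individuals must be genotyped before their populations can be discovered? We consider $K\approx e^{RL}$ Hardy–Weinberg populations of comparable proportions and let the number $L$ of informative loci grow. The allele frequencies at these loci are drawn independently from a fixed law with an $L^p$ density, $p>1$, for instance any Dirichlet law. There may also be $e^{o(L)}$ irrelevant loci.

We give a variational formula for an exponent $\rho^*(R)$ such that the critical sample size is $Ke^{\rho^*(R)L}$ on the exponential scale. Let $R<\ln G$, where $G$ is the number of genotypes per locus. Above the critical size, the global maximizer of the Bayesian Information Criterion (BIC) estimates $K$ up to a factor $1+o(1)$ and selects all informative loci and $o(L)$ others. It also recovers the allele frequencies of almost all populations at almost all informative loci. Below the critical size, it selects only an exponentially small fraction of $K$ clusters, and no method can locate a positive fraction of the populations.

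*Keywords:* Model-Based Clustering, BIC, Identifiability, Sample Complexity, Population Genetics

## 1. Introduction

Multi-locus genotypes can reveal populations that nothing else distinguishes. A study of such structure must choose a number of loci and a number of individuals, and it needs to know how far one can replace the other.

*Toussile and Gassiat* (2008) [20] use the BIC to select the number $K$ of populations and the set $S$ of informative loci in the model without admixture of *Pritchard et al.* (2000) [16]. They prove consistency when the model is fixed and the sample grows. Counting parameters, they bound $K$ by $G^L/(1+L(A-1))$ for $L$ loci with $A$ alleles and $G$ genotypes each. Their simulations show that $K$ is underestimated when differentiation is weak. This leaves open how many individuals the criterion needs, whether the counting bound can be approached from data, and whether another method could do better.

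Earlier results answer parts of these questions. *Bontemps and Toussile* (2013) [8] prove an oracle inequality for the genotype distribution. The argument of *Allman et al.* (2009) [1] gives generic identifiability up to $K\approx G^{L/2}$, and *Bhaskara et al.* (2014) [5] make the underlying theorem of Kruskal quantitative. *Blomenhofer and Casarotti* (2023) [7], using *Massarenti and Mella* (2022) [12], reach the counting bound up to $O(L)$, but without any tolerance to sampling error. *Najafi et al.* (2017) [14] give sufficient conditions for clustering separated populations. *Gordon et al.* (2023) [11] show that worst-case identification needs a sample exponential in $K$.

The closest work is that of *Romanov et al.* (2022) [17], from which we take the idea of viewing the components as a random code. For Gaussian mixtures, they show that a sample linear in $K$ suffices below channel capacity. Above capacity they prove a superlinear lower bound, with no matching upper bound.

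In this article we determine the exponent of the sample size for $K\approx e^{RL}$ populations with comparable proportions and independent random allele frequencies. The result covers every $R<\ln G$, which is the exponent of the counting bound. The optimal exponent is attained by the criterion of [20], maximized globally, without knowledge of the law of the frequencies. Since the BIC searches over all mixtures, the main task is to exclude every competing mixture with about $K$ components, however ill-conditioned.

Section 2 presents the model, the exponent and two identifiability theorems. The main result, Theorem 3.1, is proved in Section 3. Section 4 gives examples.

## 2. Model and methods

### 2.1. Notations and estimation method

We observe $n$ independent diploid individuals at $M$ loci, each with $A\ge2$ alleles. The set $\mathcal G$ of genotypes at one locus has $G=A(A+1)/2$ elements. For allele frequencies $\alpha$, the Hardy–Weinberg law $W(\alpha)$ gives mass $\alpha_a^2$ to $\{a,a\}$ and $2\alpha_a\alpha_{a'}$ to $\{a,a'\}$. The model $(K',S)$ consists of the laws
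$$\Big[\sum_{j\le K'}\pi'_j\bigotimes_{l\in S}W(\alpha'_{jl})\Big]\otimes\bigotimes_{l\notin S}W(\alpha'_l),$$
with parameters in closed simplices. As in [20], put
$$d_{(K',S)}=K'-1+(A-1)(K'|S|+M-|S|),$$
$$BIC(K',S)=2\max_\theta\sum_{i\le n}\ln P_\theta(X_i)-d_{(K',S)}\ln n.$$
The pair $(\widehat K,\widehat S)$ maximizes the BIC over all $K'\geq1$ and all non-empty $S$. The fitted clusters are those of any maximum likelihood estimate in that model.

The true model is $(K,S_0)$, with $|S_0|=L\to\infty$ and $A$ fixed. We assume throughout:

- $(\mathcal H_1)$ The vectors $\alpha_{kl}$, for $k\le K$ and $l\in S_0$, are independent. Their common law $\mu$ is fixed and has a density in $L^p$ for some $p>1$.
- $(\mathcal H_2)$ For some $R,\nu>0$, we have $\max_k|\ln\pi_k+RL|=o(L)$, $\ln n=\nu L+o(L)$ and $\ln M=o(L)$. The proportions and the frequencies outside $S_0$ are deterministic and positive.

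Thus $K=e^{RL+o(L)}$. Assumption $(\mathcal H_1)$ covers the Dirichlet model of *Balding and Nichols* (1995) [3] with the same ancestral frequencies at each locus.

Write $W_k=\bigotimes_{l\in S_0}W(\alpha_{kl})$ and $P_0=\sum_k\pi_kW_k$. In Section 2, a *mixture* is any law of this form on $\mathcal G^L$. We put $h^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. "W.h.p." means with probability tending to one. The positive constants $c,C$ do not depend on $L$ and may change from line to line. Every $o(\cdot)$ is bounded by a deterministic sequence.

Let $W=W(\alpha)$ with $\alpha\sim\mu$. A quadratic polynomial with supremum norm one on the simplex has modulus at most $t$ on a set of volume $O(\sqrt t)$ [9]. By Hölder's inequality, for unit vectors $e$ and reals $s$,
$$\mathbb P(|\langle e,W\rangle|\le t)\le Ct^c,\qquad \mathbb P(|\alpha_a-s|\le t)\le Ct^c. \tag{1}$$

### 2.2. The critical exponent

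**Definition 2.1.** For $R>0$ and $0<\beta\le1$, define vectors indexed by $\mathcal G$:
$$N(x)=N_\beta(x)=\big(e^R\,\mathbb E\,W(x)^\beta\big)^{1/\beta},\qquad \varphi=W/\sqrt N.$$
For $a,u\ge0$ and a positive definite $G\times G$ matrix $\sigma$ of trace one, let
$$\Lambda(a)=\mathbb E\ln\sum_xW(x)\Big(\frac{W(x)}{N(x)}\Big)^a,\qquad J(u,\sigma)=-\mathbb E\ln\big[\varphi^\top(e^R\sigma)^{-u}\varphi\big].$$
Then
$$\rho_\beta(R)=\max\Big\{\sup_{0\le a\le1}-\Lambda(a),\ \sup_{u,\sigma}J(u,\sigma)\Big\},\qquad \rho^*(R)=\inf_{0<\beta\le1}\rho_\beta(R).$$

On several loci, $N$ and $\varphi$ are extended as tensor products. Informally, $\min_\beta N_\beta(x)$ is the typical size of $\sum_kW_k(x)$, as in the random energy model [10]. The term $\Lambda$ measures how visible one population is against this background. The term $J$ measures how well it can be separated linearly from the others.

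**Lemma 2.1.**

(i) The function $\rho^*$ is non-negative, lower semicontinuous, bounded on $(0,\ln G]$ and infinite beyond. Each $\rho_\beta$ is continuous on $(0,\ln G)$.

(ii) For $R<\ln G$, $J$ has a maximizer with $u\le C/(\ln G-R)$ such that
$$\mathbb E\,\xi\xi^\top=\sigma,\qquad H(\sigma)\ge R,\qquad u\,(H(\sigma)-R)=0,$$
where $\xi=\sigma^{-u/2}\varphi/\|\sigma^{-u/2}\varphi\|$ and $H(\sigma)=-\operatorname{tr}\sigma\ln\sigma$.

The first equation is a variant of the fixed point equation of *Tyler* (1987) [21].

**Proof of Lemma 2.1.** By (1) and Jensen's inequality, $c\le e^{-R/\beta}N\le1$ uniformly in $\beta$. Hence $J_0:=J(0,\sigma)=R/\beta+O(1)$, and $-\Lambda\le R/\beta+C$ on $[0,1]$. Keeping only the smallest eigenvalue $\lambda_{\min}\le1/G$ of $\sigma$ and using (1), we get
$$J(u,\sigma)\le J_0+C-u\big(\ln(1/\lambda_{\min})-R\big). \tag{2}$$
This gives boundedness for $R\le\ln G$. For $R>\ln G$, take $\sigma=\mathrm{Id}/G$ and $u\to\infty$. Non-negativity follows from $\Lambda(0)=0$.

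The function $\rho_\beta(R)$ is a supremum of functions that are affine in $R$ and continuous in $(R,\beta)$. It tends to infinity as $\beta\to0$, locally uniformly in $R$. This proves (i).

If $\sup J=J_0$, take $u=0$ and $\sigma=\mathbb E[\varphi\varphi^\top/\|\varphi\|^2]$. The right derivative in $u$ is $R-H(\sigma)$, which must be non-positive.

Otherwise, (2) and the bound $J\le J_0+uR$ keep a maximizing sequence in a compact subset of $\{u>0,\ \sigma\succ0\}$. At a maximizer, $\sigma^{-u}$ minimizes $\mathbb E\ln\varphi^\top X\varphi+u\ln\operatorname{tr}X^{-1/u}$ over $X\succ0$. Setting the gradient to zero gives $\mathbb E[\varphi\varphi^\top/\varphi^\top\sigma^{-u}\varphi]=\sigma^{1+u}$, that is, $\mathbb E\xi\xi^\top=\sigma$. The derivative in $u$ then gives $H(\sigma)=R$. The bound on $u$ follows from (2). ∎

### 2.3. Identifiability

#### 2.3.1. Loss of the parameter $K$ at low precision

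**Theorem 2.1.** *If $\rho<\rho^*(R)$, then w.h.p. some mixture $P$ with at most $Ke^{-cL}$ components satisfies $h^2(P_0,P)\le e^{-\rho L}$.*

**Proof of Theorem 2.1.** We may assume $\rho\geq 0$. Fix $\rho<\rho_1<\rho^*(R)$. By Lemma 2.1, there is $R_1=R-\delta>0$ with $0<\delta<\rho_1-\rho$ and $\rho^*(R_1)>\rho_1$. We use Definition 2.1 at rate $R_1$.

*Step 1: a lower bound on $P_0$.* For $x\in\mathcal G^L$, put $\kappa(\beta)=\ln\mathbb E W_1(x)^\beta$. Let $\beta=\beta(x)$ minimize $\ln N_\beta(x)=(R_1L+\kappa(\beta))/\beta$. It can be chosen to depend only on the genotype counts of $x$. So it takes at most $(L+1)^G$ values, all in a fixed interval $[\beta_0,1]$ with $\beta_0>0$. Minimality gives $\beta\kappa'-\kappa\le R_1L$, with equality if $\beta<1$.

Under the law tilted by $W_1(x)^\beta$, the variable $\ln W_1(x)$ has mean $\kappa'$ and variance $O(L)$. Therefore
$$\mathbb P\big(|\ln W_1(x)-\kappa'|\le L^{2/3}\big)\ge q_x:=\tfrac12e^{\kappa-\beta\kappa'-L^{2/3}},\qquad Kq_x\ge e^{\delta L-o(L)}.$$
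By Chernoff's bound, w.h.p. this event occurs for at least $Kq_x/2$ populations, simultaneously for all $x$. Whether $\beta<1$ or $\beta=1$, it follows that
$$P_0(x)\ge e^{\kappa+(1-\beta)\kappa'-o(L)}=e^{-R_1L-o(L)}N_{\beta(x)}(x). \tag{3}$$

*Step 2: decomposition of a typical population.* For each $\beta\in[\beta_0,1]$, either some $a\le1$ has $-\Lambda(a)>\rho_1$, or some $(u,\sigma)$ has $J>\rho_1$. By compactness, finitely many such choices suffice, with a uniform margin. Call $k$ typical if, for each value $\beta$ taken by $\beta(\cdot)$, the corresponding inequality holds:
$$\sum W_k(W_k/N_\beta)^a\le e^{-\rho_1L}\quad\text{or}\quad\varphi_k^\top\Gamma^{-u}\varphi_k\le e^{-\rho_1L},\qquad\Gamma=(e^{R_1}\sigma)^{\otimes L}.$$
The logarithms of the left sides are sums of bounded independent variables. So w.h.p. at most $Ke^{-cL}$ indices are atypical.

For typical $k$, write $W_k=W_k^{(1)}+W_k^{(2)}+W_k^{(3)}$, as follows on each set $\{x:\beta(x)=\beta\}$.

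- In the first case, take $W_k^{(1)}=W_k1_{W_k>N_\beta}$ and $W_k^{(2)}=0$.
- In the second, take $W_k^{(1)}=0$ and $W_k^{(2)}=\sqrt{N_\beta}\,\Pi\varphi_k$. Here $\Pi$ is the spectral projector of $\Gamma$ on $[1,\infty)$, whose rank is at most $e^{R_1L}$.

Then $\|W_k^{(1)}\|_1\le e^{-\rho_1L+o(L)}$, and all $W_k^{(2)}$ lie in one space of dimension at most $e^{R_1L+o(L)}$. By (3),
$$\sum (W_k^{(3)})^2/P_0\le e^{(R_1-\rho_1)L+o(L)}.$$

*Step 3: new proportions.* Let $v=\lceil e^{R_1L}\rceil$. The last display bounds the Hilbert–Schmidt norm of the map $z\mapsto\sum z_kW_k^{(3)}/\sqrt{P_0}$, where the sum is over typical $k$. So its squared operator norm is at most $e^{(R-\rho_1)L+o(L)}$ on a subspace $\mathcal Z$ of codimension $v$.

Consider the polytope of weights $z_k\in[0,1/v]$ on the typical indices such that
$$z-\pi\in\mathcal Z,\qquad\sum(z_k-\pi_k)=0,\qquad\sum(z_k-\pi_k)W_k^{(2)}=0.$$
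It contains $\pi$. A vertex has at most $v$ coordinates equal to $1/v$, and at most $e^{R_1L+o(L)}$ in $(0,1/v)$. Let $P$ have these weights, keeping the weights of the atypical populations.

Since $\|z-\pi\|^2\le2/v$, we have $P-P_0=\zeta_1+\zeta_3$ with
$$\|\zeta_1\|_1\le e^{-\rho_1L+o(L)},\qquad\sum\zeta_3^2/P_0\le e^{(\delta-\rho_1)L+o(L)}.$$
The pointwise bound $(\sqrt P-\sqrt{P_0})^2\le2|\zeta_1|+4\zeta_3^2/P_0$ concludes the proof. ∎

#### 2.3.2. Identifiability of the allele frequencies at high precision

Say that a mixture *recovers the populations* if $K-o(K)$ populations can be matched to distinct components in such a way that the allele frequencies of each matched pair differ by at most $e^{-cL}$ at all but $o(L)$ loci of $S_0$.

**Theorem 2.2.** *Let $R<\ln G$ and $\rho>\rho^*(R)$, and let $K'=(1+o(1))K$ be deterministic. W.h.p., every mixture $P$ with at most $K'$ components and $h^2(P_0,P)\le e^{-\rho L}$ recovers the populations.*

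We first read the true frequencies from $P$, with the help of a small amount of side information (Lemmas 2.2 and 2.3). A counting argument then shows that $P$ has almost no parameters to spare (Lemma 2.4), and this forces the matching.

The side information is a coarse copy of $\alpha$. Cut the simplex into cells according to the values of $\lfloor L^2\ln\alpha_a\rfloor$, $a\le A$. For each $(k,l)$ and each cell of positive measure, draw a *representative* from $\mu$ conditioned on the cell, independently of everything else. Let $\tilde\alpha_{kl}$ be the representative of the cell of $\alpha_{kl}$. A tilde marks quantities computed from $\tilde\alpha$.

The pairs $(\alpha_{kl},\tilde\alpha_{kl})$ are independent, and both marginals are $\mu$. The ratio $W(\tilde\alpha_{kl})/W(\alpha_{kl})$ lies between $e^{-2/L^2}$ and $e^{2/L^2}$. By (1), w.h.p. all frequencies exceed $e^{-L^2}$. Given the representatives, $\tilde\alpha$ then takes one of at most $e^{CKL\ln L}$ values.

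**Lemma 2.2.** Under the assumptions of Theorem 2.2, there are $\varepsilon,c>0$ and $\tau\in(0,\rho]$ with the following property. Let $B\subset S_0$ have $b\ge(1-\varepsilon)L$ elements, and restrict all objects to the loci of $B$. There exist:

- functions $f_1,\dots,f_K$ on $\mathcal G^B$, bounded by $e^{CL}$ and determined by $\tilde\alpha$;
- a set $\mathcal N\subset\mathbb R^K$ with $\ln|\mathcal N|\le Ke^{-cL}$, determined by $\tilde\alpha$;
- random measures $0\le V_k\le W_k$ and random numbers $\gamma_k$,

such that, for each fixed $z\in[-1,1]^K$, the following hold with probability at least $1-e^{-cL}$:

1. $\gamma_k\in[1/4,4]$ for all but $Ke^{-cL}$ indices.
2. For all $k$, $\|W_k-V_k\|_1\le e^{-\tau b}$ and $\sum_j\langle f_k^2,V_j\rangle\le e^{(\tau-c)b}$.
3. The vector $\big(\sum_jz_j\langle f_k,V_j\rangle-\gamma_kz_k\big)_k$ is within squared distance $Ke^{-cL}$ of $\mathcal N$.

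**Proof of Lemma 2.2.** Choose $\beta$ and $\rho_\beta(R)<\rho_1<\rho_2<\rho$, and put $\eta=\rho_2-\rho_1$. We use Definition 2.1 at rate $R+\delta<\ln G$, with the maximizer $(u,\sigma)$ of Lemma 2.1. Take $\delta>0$ so small that
$$\rho_\beta(R+\delta)<\rho_1,\qquad(2u+1)\delta<\beta\eta/4.$$
Avoid the single value of $\delta$ for which $\Lambda'(\infty)=\mathbb E\ln\max_x(W/N)$ vanishes. The constant $\varepsilon$ is chosen last, and $K=e^{(R+O(\varepsilon))b}\le e^{(R+\delta)b}$. Subadditivity of $t\mapsto t^\beta$ gives, for all $x$ and $\lambda>0$,
$$\sum_j\mathbb E\big(\tilde W_j(x)/N(x)\big)^\beta\le1,\qquad\mathbb P\Big(\sum_j\tilde W_j(x)>\lambda N(x)\Big)\le\lambda^{-\beta}. \tag{4}$$

• **Case 1: $-\Lambda\le\rho_2$ on $[0,\infty)$.**

Then $\Lambda'(\infty)>0$. Taking $a$ slightly above $\inf\{a\ge0:\Lambda'(a)>0\}$, we get $\ell:=\Lambda'(a)>0$ and $\rho_3:=a\ell-\Lambda(a)<\rho$. Let
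$$C_k=\Big\{x:\ \tilde W_k(x)\ge e^{\ell b/2}N(x),\ \ \sum_{j\ne k}\tilde W_j(x)\le e^{\ell b/4}N(x)\Big\}.$$
Draw $X$ from the product law $t_k\propto\tilde W_k^{1+a}N^{-a}$. Then $\ln(\tilde W_k/N)(X)$ and $\ln(t_k/\tilde W_k)(X)$ are sums of $b$ i.i.d. variables. Their summands have exponential moments near zero, and means $\ell$ and $\rho_3$ respectively.

By this and (4), with probability at least $1-e^{-cL}$ we have both $X\in C_k$ and $(t_k/\tilde W_k)(X)\le e^{(\rho_3+\varepsilon)b}$. Hence $\tilde W_k(C_k)\ge\frac12e^{-(\rho_3+\varepsilon)b}$ with probability at least $1-2e^{-cL}$. On this event put $f_k=1_{C_k}/\tilde W_k(C_k)$, and otherwise put $f_k=0$.

We have $\sum_{j\ne k}\langle f_k,W_j\rangle\le2e^{-\ell b/4}$. So the lemma holds with $V_k=W_k$, $\gamma_k=\langle f_k,W_k\rangle$, $\tau=\rho$ and $\mathcal N=\{0\}$.

• **Case 2: $-\Lambda(a)>\rho_2$ for some $a$.**

Necessarily $a>1$. Put $\tau=\rho_2$ and
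$$J=J(u,\sigma)<\rho_1,\qquad\Sigma=\sigma^{\otimes b},\qquad\Gamma=e^{(R+\delta)b}\Sigma.$$
Let $\Pi$ be the spectral projector of $\Sigma$ on $[e^{-(H(\sigma)+\varepsilon)b},e^{-(H(\sigma)-\varepsilon)b}]$. Its range is the typical subspace of [19]. Let $\Pi_+$ be the projector on $[e^{-(R-\delta)b},\infty)$. By Lemma 2.1:

- on the range of $\Pi$, we have $\Gamma^{\pm u}\preceq e^{u\varepsilon b}$ and $\Sigma\preceq e^{-(R+\delta-\varepsilon)b}$;
- $\Pi\Pi_+=0$ and $\operatorname{rank}\Pi_+\le e^{(R-\delta)b}$;
- on the kernel of $\Pi_+$, we have $\Gamma^u\preceq e^{2u\delta b}$.

Put $n_k=\|\Gamma^{-u/2}\tilde\varphi_k\|^2$ and $\tilde\xi_k=\Gamma^{-u/2}\tilde\varphi_k/\sqrt{n_k}$, so that $\mathbb E\tilde\xi_k\tilde\xi_k^\top=\Sigma$. Call $k$ typical if
$$|\ln n_k+Jb|\le\varepsilon b,\qquad\|\Pi\tilde\xi_k\|^2\ge\tfrac12,\qquad\sum\tilde W_k(\tilde W_k/N)^a\le\tfrac14e^{-\tau b}.$$
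This fails with exponentially small probability, by Hoeffding's inequality. For the second condition, apply that inequality to $\mathbb E\|(1-\Pi)\tilde\xi_k\|^2=\operatorname{tr}(1-\Pi)\Sigma$.

With $\lambda=e^{\eta b/2}$, let $U$ be the set where $\sum_{j\text{ atypical}}\tilde W_j\le\lambda N$. For typical $k$, define
$$g_k=\Gamma^{-u/2}\Pi\tilde\xi_k/\sqrt{n_k},\qquad f_k=1_Ug_k/\sqrt N,\qquad V_k=W_k1_{\tilde W_k\le N}.$$
For the other $k$, put $g_k=f_k=0$, $\gamma_k=0$ and $V_k=W_k$. Let $\omega_k=(W_k-V_k)/\sqrt N$. Since $a>1$, both $\|W_k-V_k\|_1$ and $\|\omega_k\|^2$ are at most $e^{-\tau b}$.

For each $x$, the independent variables $(\tilde W_j/N)1_{\tilde W_j\le N}$ lie in $[0,1]$, and their total mean is at most one by (4). By Chernoff's bound, $\sum_jV_j\le3\lambda N$ on all of $U$, except with probability $e^{-cL}$. As $\|g_k\|^2\le e^{(J+O(\varepsilon))b}$, property 2 follows.

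Now condition on the atypical indices and their frequencies. Then $U$ is fixed and the typical populations are i.i.d. They satisfy
$$\mathbb Eg_kg_k^\top\preceq e^{(J+O(\varepsilon))b}\,\Pi\Sigma,\qquad\mathbb E\varphi_j\varphi_j^\top\preceq e^{(-J+O(\varepsilon))b}\,\Gamma^u\Sigma.$$
Averaging over $U$ and using (4), we get $\mathbb E\|1_{U^c}g_k\|^2\le e^{(J+O(\varepsilon))b}\lambda^{-\beta}$.

Write $V_j/\sqrt N=\Pi_+\varphi_j+\chi_j$. Then
$$\langle1_Ug_k,\chi_j\rangle=\langle g_k,\varphi_j\rangle-\langle1_{U^c}g_k,(1-\Pi_+)\varphi_j\rangle-\langle g_k,1_U\omega_j\rangle. \tag{5}$$
For typical $j\ne k$, the second moments of these three terms, multiplied by $K$, are at most $e^{O(\varepsilon)b}$ times
$$e^{-\delta b},\qquad e^{(2u+1)\delta b}\lambda^{-\beta},\qquad e^{-\eta b}.$$
Hence
$$K\,\mathbb E\langle1_Ug_k,\chi_j\rangle^2\le e^{-cL}. \tag{6}$$

For $j=k$, telescoping over the loci gives $\|\Gamma^{-u/2}(\varphi_k-\tilde\varphi_k)\|=o(\sqrt{n_k})$. So the first term of (5) is $\|\Pi\tilde\xi_k\|^2+o(1)$. The other two have exponentially small second moments, using $\|(1-\Pi_+)\varphi_k\|^2\le2e^{2u\delta b}n_k$. Let $\bar\chi$ be the mean of $\chi_j$ given that $j$ is typical, and put $\gamma_k=\langle1_Ug_k,\chi_k-\bar\chi\rangle$. By (6) and Jensen's inequality, the contribution of $\bar\chi$ is exponentially small in mean square. This proves property 1.

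Finally, the $k$-th coordinate in property 3 is the sum of
$$\sum_{j\ne k\text{ typical}}z_j\langle1_Ug_k,\chi_j-\bar\chi\rangle\quad\text{and}\quad\sum_{j\text{ atypical}}z_j\langle f_k,W_j\rangle+\Big\langle1_Ug_k,\sum_{j\text{ typical}}z_j(\Pi_+\varphi_j+\bar\chi)\Big\rangle.$$
The first part has second moment at most $e^{-cL}$, by (6). Given $\tilde\alpha$, the second part depends on the atypical $(z_j,\alpha_j)$, a vector in the range of $\Pi_+$, and one scalar. Except with probability $e^{-cL}$, these are at most $Ke^{-cL}$ real parameters. Their ranges and the Lipschitz constant are at most $e^{CL}$. Take for $\mathcal N$ a $1$-net of the resulting vectors, or $\{0\}$ on the exceptional event. ∎

Adding components of weight zero, we may assume that $P$ has exactly $K'\ge K$ components. A *coordinate* is a pair $i=(l,a)$ with $l\in S_0$ and $a<A$. Write $P=P_\theta$, where
$$\theta=(\pi'_j,\alpha'_{ji})\in\mathbb R^D,\qquad D=K'(1+L(A-1)).$$
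The last frequency at each locus is one minus the sum of the others. Then $P_\theta$ is a polynomial of degree $2L+1$ in $\theta$, and we consider it on all of $\mathbb R^D$. Let $\psi_i(x)$ be half the number of copies of allele $a$ at locus $l$, so that $\langle\psi_i,W_k\rangle=\alpha_{ki}$.

Split $S_0$ into $m=\lceil3/\varepsilon\rceil$ groups of nearly equal size, and fix two of them. Let $I_1,I_2$ be their sets of coordinates, and let $B_0$ be the set of remaining loci. We use the following $O(L^2)$ pairs $(B,\psi)$:

- $(B_0\setminus\{l\},1)$ and $(B_0\setminus\{l\},\psi_i)$, for every coordinate $i=(l,a)$;
- $(B_0,\psi_i\psi_{i'})$, for $i\in I_1$ and $i'\in I_2$.

A *reader* is a family of polynomials
$$Z_k^{B,\psi}(\theta)=\langle f_k^B\psi,P_\theta\rangle-y_k^{B,\psi},\qquad k\le K,$$
where $f_k^B$ is a function on $\mathcal G^B$ bounded by $e^{CL}$, and $y_k^{B,\psi}$ is a constant.

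**Lemma 2.3.** There are $r=e^{-c_0L}$, with $c_0>0$, and a list of at most $e^{CKL\ln L}$ readers, depending only on the representatives, such that w.h.p. the following holds. For every mixture with $h^2(P_0,P_\theta)\le e^{-\rho L}$, some listed reader and some set $\mathcal K$ of at least $(1-r)K$ indices satisfy
$$\big|Z_k^{B,\psi}(\theta)-\gamma_k^B\langle\psi,W_k\rangle\big|\le r^{11},\qquad\gamma_k^B\in[1/4,4], \tag{7}$$
for all $k\in\mathcal K$ and all pairs $(B,\psi)$.

**Proof of Lemma 2.3.** Put $w_k=\pi_k/\max\pi$, which lies in $[e^{-o(L)},1]$. For each pair, apply Lemma 2.2 with $z_k=w_k\langle\psi,W_k\rangle$. These numbers are independent of the loci in $B$. Its conclusions hold w.h.p. for all pairs at once.

Let $P'=P_\theta/\max\pi$ and $V=\sum_jw_jV_j\otimes W_j^{B^c}$, where $W_j^{B^c}$ is the marginal outside $B$. Let $F=(\sum_kf_k^2)^{1/2}$ and $t=e^{(\tau-c/2)b}$. By property 2,
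$$h^2(P',V)\le4Ke^{-\tau b},\qquad\langle F^2,V\rangle\le Ke^{(\tau-c)b}.$$
So $\zeta=P'1_{F\le t}-V$ satisfies
$$\sum|\zeta|F\le2h(P',V)\langle F^2,V\rangle^{1/2}+t\,h^2(P',V)+\langle F^2,V\rangle/t\le9Ke^{-cb/2}.$$
Thus $(\langle f_k\psi,\zeta\rangle)_k$ lies in $9Ke^{-cb/2}$ times the convex hull of $0$ and the unit vectors $\pm(f_k(x))_k/F(x)$.

Maurey's lemma [15] states that a point in the convex hull of a subset of the Euclidean unit ball is within $s^{-1/2}$ of an average of $s$ elements of that subset. Take $s=\lceil Ke^{-cb/2}\rceil$. Our vector is then within squared distance $81Ke^{-cb/2}$ of a set of at most $(2G^b+1)^s$ points determined by $\tilde\alpha$.

Combining this with property 3, we get
$$\langle f_k1_{F\le t}\psi,P'\rangle=\gamma_kz_k+y_k+e_k,\qquad\|e\|^2\le Ke^{-cL},$$
where $y$ has at most $\exp(Ke^{-cL})$ possible values given $\tilde\alpha$. Put $f_k^B=f_k1_{F\le t}/\pi_k$ and $y_k^{B,\psi}=y_k/w_k$. List the readers arising from all values of $\tilde\alpha$ and of the vectors $y$. For $c_0$ small, Markov's inequality provides $\mathcal K$. ∎

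For $i=(l,a)$, the reader's estimate of $\alpha_{ki}$ is
$$Y_{ki}=Z_k^{B_0\setminus\{l\},\psi_i}\big/Z_k^{B_0\setminus\{l\},1}.$$
Write $Z_0,Z_i,Z_{ii'}\in\mathbb R^{\mathcal K}$ for the vectors corresponding to $B=B_0$ and $\psi=1,\psi_i,\psi_i\psi_{i'}$. Let $W'_j$ be the $j$-th component of $P_\theta$, and put $T_{kj}=\pi'_j\langle f_k^{B_0},W'_j\rangle$ for $k\in\mathcal K$.

Let $\alpha'_i=(\alpha'_{ji})_j$, and let $\circ$ be the entrywise product. Up to additive constants,
$$Z_i=T\alpha'_i,\qquad Z_{ii'}=T(\alpha'_i\circ\alpha'_{i'}).$$
For $i\in I_1\cup I_2$, changing $\alpha'_i$ does not affect $T$, $Z_0$, or any $Y_{k\iota}$ with $\iota\ne i$. Define
$$Q_{ii'}=Z_0\circ Z_{ii'}-Z_i\circ Z_{i'},\qquad E_iz=Z_0\circ T(\alpha'_i\circ z)-Z_i\circ Tz.$$
Adding $z$ to $\alpha'_{i'}$ adds exactly $E_iz$ to $Q_{ii'}$, and symmetrically. Under (7), the entries of $Q_{ii'}$ and the differences $Y_{ki}-\alpha_{ki}$ are $O(r^{11})$.

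**Lemma 2.4.** W.h.p., the following holds for every listed reader, every $\mathcal K$ with $|\mathcal K|\ge(1-1/L)K$, and every $\theta\in\mathbb R^D$. Suppose that, for $k\in\mathcal K$ and all $i$, the denominator of $Y_{ki}$ is at least $1/5$ and $|Y_{ki}-\alpha_{ki}|\le r/2$.

(i) If all $\alpha'_{ji}$ lie in $[0,1]$, then $\|z\|\le2r^{-2}\|Tz\|$ on a subspace of $\mathbb R^{K'}$ of codimension $o(K)$.

(ii) If all $\|Q_{ii'}\|_\infty\le r^{10}/2$, then $\sum_{i\in I_1\cup I_2}\|E_iz\|^2\le2r^{16}\|Tz\|^2$ on such a subspace.

**Proof of Lemma 2.4.** The *pattern* of $\theta$ records how each of $Y_{ki}$, $\alpha'_{ji}/2$ and $(Q_{ii'})_k/r^{10}$ compares with each multiple of $r$ in $[-2,2]$. When the denominators are positive, it is given by the signs of at most $KL^C/r$ polynomials of degree $O(L)$.

Warren's bound [13, Theorem 6.2.1] states that $s\ge D\geq2$ real polynomials of degree at most $\Delta$ in $D$ variables have at most $(50\Delta s/D)^D$ sign patterns. So each reader and each $\mathcal K$ give at most $(L^C/r)^D$ patterns.

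Call a triple (reader, $\mathcal K$, pattern) *compatible* with $\alpha$ if it is realized by some $\theta$ with positive denominators and $|Y_{ki}-\alpha_{ki}|\le r$ for all $k\in\mathcal K$ and all $i$. For a given triple, the compatible $\alpha$ have Lebesgue measure at most $(3r)^{|\mathcal K|L(A-1)}$.

By $(\mathcal H_1)$, w.h.p. the joint density at $\alpha$ is at most $e^{CKL}$. The list of readers is independent of $\alpha$. Hence the expected number of compatible triples, restricted to this event, is at most
$$e^{CKL\ln L}\,r^{|\mathcal K|L(A-1)-D}=e^{o(KL^2)},$$
where $|\mathcal K|$ takes its smallest allowed value. So w.h.p. there are only $e^{o(KL^2)}$ compatible triples.

Now fix $\theta$ as in the statement. Let $E=\mathrm{Id}/2$ in case (i), and $E=r^{-10}(E_i)_{i\in I_1}$ in case (ii). Adding $z_{i'}$ to $\alpha'_{i'}$ for each $i'\in I_2$ adds the vectors $Ez_{i'}$ to disjoint blocks of the recorded quantities. These blocks initially lie in $[-1/2,1/2]$.

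Suppose that $\|Ez\|^2-r^{-4}\|Tz\|^2$ is positive definite on a subspace $\mathcal Z_+$ of dimension $v\ge K/L$. Choose the $z_{i'}\in\mathcal Z_+$ independently, so that $L\,Ez_{i'}$ is standard Gaussian in $E\mathcal Z_+$. With probability at least $1/2$, all entries of all $Ez_{i'}$ have modulus at most $1/2$, and all entries of all $Tz_{i'}$ have modulus at most $r^2$. The new pattern is then compatible with $\alpha$.

Any one such pattern confines each $Ez_{i'}$ to a set of diameter $rL^C\sqrt K$. Its probability is therefore at most $(L^Cr)^{v|I_2|}$. This produces at least $e^{cvL^2}$ compatible patterns, so $v=o(K)$.

The quadratic form is thus non-positive on a subspace of codimension $o(K)$. In case (ii), repeat the argument with $I_1$ and $I_2$ exchanged, and intersect the two subspaces. ∎

**Proof of Theorem 2.2.** By (1) and a union bound, w.h.p. the true populations are *separated*: for $k\ne k'$, at most $\sqrt L$ loci have a coordinate with $|\alpha_{ki}-\alpha_{k'i}|\le2r$. We work on this event and on those of Lemmas 2.3 and 2.4. Fix $P_\theta$, its reader and $\mathcal K$.

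*Step 1: an approximate similarity.* Let $\widehat T=\operatorname{diag}(Z_0)^{-1}T$, completed by zero rows to a $K'\times K'$ matrix. On the added rows, set $\alpha_{ki}=-1$, and write $\alpha_i=(\alpha_{ki})_k$.

By Lemma 2.4 (i), only $o(K)$ singular values of $\widehat T$ are below $r^3$. In particular, only $o(K)$ components have weight zero. Raise these singular values to $r^3$. The resulting matrix $\bar T$ satisfies
$$\operatorname{rank}(\bar T-\widehat T)=o(K),\qquad\|\bar T^{\pm1}\|\le e^{CL}.$$

For real vectors $f,u$ of norm at most $e^{CL}$, write $f\sim u$ if
$$\bar T\operatorname{diag}(f)\bar T^{-1}-\operatorname{diag}(u)$$
is the sum of a matrix of norm $O(r^4)$ and a matrix of rank $o(K)$. This holds whenever
$$\|\widehat T(f\circ y)-u\circ\widehat Ty\|\le Cr^4\|\widehat Ty\|$$
for all $y$ in a subspace of codimension $o(K)$, even if $o(K)$ fixed rows are omitted on the left. The relation is preserved by sums and by changing $o(K)$ entries of $u$. It is also preserved by products when the right-hand vectors have entries in $[-1,1]$.

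If $f\sim u$ and $r^3\le s\le1$, then
$$\sum_j\ln|f_j+\mathrm is|-\sum_k\ln|u_k+\mathrm is|=o(KL). \tag{8}$$
Indeed, both sums are logarithms of absolute determinants. Adding the small-norm part to $\operatorname{diag}(u)+\mathrm is$ changes this logarithm by $O(K)$. The resulting matrix and $\bar T(\operatorname{diag}(f)+\mathrm is)\bar T^{-1}$ differ by a matrix of rank $o(K)$. All their singular values lie in $[e^{-CL},e^{CL}]$, so interlacing of singular values gives (8). Taking $u=0$ and $s=r^3$, we obtain
$$f\sim0\ \Longrightarrow\ |f_j|\le r^2\text{ for all but }o(K)\text{ indices }j. \tag{9}$$

Let $\mathcal Z$ be the subspace of Lemma 2.4 (ii), intersected with $\ker(\bar T-\widehat T)$. Dividing the rows of $E_i$ by the squared entries of $Z_0$ gives
$$\alpha'_i\sim\alpha_i\qquad(i\in I_1\cup I_2). \tag{10}$$

*Step 2: extension to other vectors.* Take $z\in\mathcal Z$ with $\|Tz\|\le r^3\sqrt K$, and add it to $\alpha'_{i'}$ for a single $i'\in I_2$. Remove from $\mathcal K$ the indices where $|(Tz)_k|>r^2$, or where $|(E_iz)_k|>r^{10}/4$ for some $i$. There are $O(r^2K)$ of them.

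Lemma 2.4 (ii) then applies at the new parameter. There, $E_{i'}y$ has increased by $Z_0\circ T(z\circ y)-Tz\circ Ty$. Subtracting the old operator from the new one, we get
$$\|\widehat T(z\circ y)-\widehat Tz\circ\widehat Ty\|\le Cr^8\|\widehat Ty\|$$
on the remaining rows, for $y$ in a subspace of codimension $o(K)$. Multiplying $z$ by $r^{-4}$ gives
$$\bar T^{-1}u\sim u\qquad\text{for }u\in\mathcal U:=\bar T\mathcal Z,\quad\|u\|\le\sqrt K/(5r). \tag{11}$$

Let $X$ be a $v\times K'$ matrix whose rows are an orthonormal basis of $\mathcal U^\perp$, where $v=o(K)$. Some set $\mathcal V$ of $2v$ columns has rank $v$ and a pseudoinverse with $\|X_{\mathcal V}^+\|_F^2\le K'$ [2]. To see this, suppose that $q>v$ columns $x_j$ remain, and let $\Omega=\sum x_jx_j^\top$. Deleting $x_j$ raises $\operatorname{tr}\Omega^{-1}$ by
$$x_j^\top\Omega^{-2}x_j\big/(1-x_j^\top\Omega^{-1}x_j).$$
The numerators sum to $\operatorname{tr}\Omega^{-1}$ and the denominators to $q-v$. So some deletion multiplies the trace by at most $(q-v+1)/(q-v)$, and these factors telescope.

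Subtracting $X_{\mathcal V}^+Xu$ from the entries of $u$ in $\mathcal V$ gives a vector $\bar u\in\mathcal U$. Put $\Phi u=\bar T^{-1}\bar u$, which is linear in $u$. If $u$ has independent centered entries in $[-1,1]$, then $\mathbb E\|\bar u\|^2\le4K'$. By (11),
$$\Phi u\sim u\quad\text{with probability }1-O(r^2). \tag{12}$$

*Step 3: almost every component is near a population.* Let $u$ have independent random signs, and let $\Phi_j$ denote the rows of $\Phi$. By (10) and (12), with probability $1-O(r^2)$,
$$\Phi u\circ\Phi u-\mathbf 1\sim0,\qquad\alpha'_i\circ\Phi u-\Phi(\alpha_i\circ u)\sim0.$$
By (9), the first relation gives $\|\Phi_j\|^2\ge1/2$ for all but $o(K)$ indices $j$.

By the Paley–Zygmund inequality, the square of a weighted sum of random signs is at least half its mean with probability at least $1/12$. So the second relation gives, for each $i\in I_1\cup I_2$ and all but $o(K)$ indices $j$,
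$$\sum_k\Phi_{jk}^2(\alpha'_{ji}-\alpha_{ki})^2\le2r^4. \tag{13}$$

Thus all but $o(K)$ indices $j$ are *good*: they satisfy $\|\Phi_j\|^2\ge1/2$, and (13) for all but $o(L)$ coordinates of $I_1\cup I_2$. For good $j$, sum (13) over the coordinates where it holds. This yields an index $k(j)$ with $|\alpha'_{ji}-\alpha_{k(j)i}|\le r$ at all of them. It belongs to $\mathcal K$, because $\alpha_{ki}=-1$ on the added rows. By separation, the same sum gives
$$\sum_{k\ne k(j)}\Phi_{jk}^2\le CLr^2. \tag{14}$$

*Step 4: almost every population is reached.* Let $\mathcal J$ be the set of rows that are not of the form $k(j)$ with $j$ good. Let $u$ have random signs on $\mathcal J$ and vanish elsewhere. By (12) and (14), some realization has $\Phi u\sim u$ and $|(\Phi u)_j|\le\sqrt r$ for all but $o(K)$ indices.

Apply (8) with $s=\sqrt r$. The first sum is at most $K'\ln s+o(KL)$, and the second is at least $(K'-|\mathcal J|)\ln s$. Hence $|\mathcal J|=o(K)$, and $k(\cdot)$ is injective after removing $o(K)$ components.

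Finally, apply this result to the first group of loci paired with each of the other $m-1$ groups. By separation on the first group, the resulting maps $k(\cdot)$ agree wherever all are defined. Discarding the components of weight zero gives the required matching. ∎

## 3. Consistency

**Theorem 3.1.** *Assume $(\mathcal H_1)$ and $(\mathcal H_2)$.*

*(a) If $R<\ln G$ and $\nu>R+\rho^*(R)$, then w.h.p.*
$$\widehat K=(1+o(1))K,\qquad S_0\subset\widehat S,\qquad|\widehat S\setminus S_0|=o(L),$$
*and the fitted clusters recover the populations in the sense of Section 2.3.2.*

*(b) If $\nu<R+\rho^*(R)$, then w.h.p. $\widehat K\le Ke^{-cL}$. Moreover, let $\Omega$ be any measurable set of frequency profiles on $S_0$, computed from the sample and possibly from $\mu,K,\pi,S_0$. Then, in probability,*
$$\frac1K\#\{k:(\alpha_{kl})_{l\in S_0}\in\Omega\}-\mu^{\otimes L}(\Omega)\longrightarrow0. \tag{15}$$

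Statement (15) says that no method can tell the true populations from fresh draws of $\mu^{\otimes L}$. In particular, suppose that a method returns at most $e^{CL}$ profiles. Let $\Omega$ consist of the profiles that lie within $t$ of one of them on at least half of the loci. By (1), $\mu^{\otimes L}(\Omega)\to0$ for a small enough constant $t$. So the method locates only $o(K)$ populations.

**Proof of Theorem 3.1.** We use a classical fact about Fekete points; see *Barvinok* (2002) [4] for related bounds on suprema of polynomials. If $\mathcal F$ is a $q$-dimensional space of continuous functions on a compact set, there are points $\theta_1,\dots,\theta_q$ such that
$$\sup|F|\le\sum_{j\le q}|F(\theta_j)|\qquad(F\in\mathcal F). \tag{16}$$
To prove it, maximize the absolute determinant of the evaluations of a basis, and apply Cramer's rule.

We need the following uniform bound on likelihood ratios.

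**Proposition 3.1.** Let $P_\theta$ be laws on a finite set, indexed by a compact subset of $\mathbb R^D$, whose probabilities are polynomials of degree at most $\Delta$, where $D,\Delta\geq1$. Let $\mathcal L(\theta)$ be their likelihood ratio against a positive law $P^*$, for a sample of size $n\ge2$ from $P^*$. With probability at least $1-4e^{-2D}$, all $\theta$ satisfy
$$\ln\mathcal L(\theta)+nh^2(P^*,P_\theta)\le t:=2D\ln(n\Delta+1)+4D, \tag{17}$$
$$\ln\mathcal L(\theta)\le D\ln\big(C\Delta\ln(n\Delta)\big), \tag{18}$$
where $C$ is an absolute constant.

**Proof of Proposition 3.1.** For each $\theta$, we have $\mathbb E(e^{nh^2}\mathcal L)^{1/2}\le1$. Apply (16) to $e^{nh^2}$ times the polynomials of degree at most $n\Delta$. This gives $\mathbb E\sup(e^{nh^2}\mathcal L)^{1/2}\le(n\Delta+1)^D$, and Markov's inequality gives (17).

It remains to prove (18) on the set where $nh^2\le t$. Put $y=P_\theta/P^*-1$. Then $\mathcal L=\sum_se_s$, where $e_s$ is the $s$-th elementary symmetric function of the $y(X_i)$.

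Write $y=y'+y''$, where $y'$ and $y''$ are the centered versions of $y1_{y\le1}$ and $y1_{y>1}$. Then $n\mathbb Ey'^2\le6t$ and $n\mathbb E|y''|\le12t$. Expand $e_s$ according to the indices that carry $y''$, and use orthogonality for the other indices:
$$\mathbb E|e_s|\le\sum_{j\le s}\frac{(12t)^j}{j!}\Big(\frac{(6t)^{s-j}}{(s-j)!}\Big)^{1/2}\le(s+1)e^{55t-s}.$$
The last inequality uses $x^j/j!\le\lambda^{-j}e^{\lambda x}$ with $\lambda=e$ and $\lambda=e^2$.

As a polynomial in $\theta$, $e_s$ lies in a space of dimension at most $q_s=(e+es\Delta/D)^D$. For $s>200t$, we have $q_s(s+1)e^{55t-s}\le e^{-s/2}$. By (16),
$$\sum_{s>200t}\mathbb E\sup|e_s|\le1.$$
So $\sum_{s\le200t}e_s$ has mean absolute value at most $2$ at each $\theta$. Applying (16) to this truncated sum gives $\mathbb E\sup\mathcal L\le3q_{200t}$, and Markov's inequality gives (18). ∎

We apply the proposition to every model, with $\Delta=2M+1$ and $P^*$ the true law on all $M$ loci. Since $d_{(K',S)}\ge M+K'-1$, the failure probabilities sum to $o(1)$. Let $\widehat d$ be the selected dimension and $\widehat\theta$ the fitted parameter. By (18) and $(\mathcal H_2)$,
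$$2\ln\mathcal L(\widehat\theta)-\widehat d\ln n\le-(1-o(1))\,\widehat d\ln n. \tag{19}$$

• **Case 1: $R<\ln G$ and $\nu>R+\rho^*(R)$.**

The left side of (19) is at least $-d_{(K,S_0)}\ln n$. Therefore
$$\widehat K|\widehat S|\le(1+o(1))KL. \tag{20}$$
By (17), $h^2(P^*,P_{\widehat\theta})\le CKL^2/n\le e^{-\rho L}$ for some $\rho>\rho^*(R)\ge0$.

The true marginal at $l\in S_0$ converges in probability to $\mathbb EW$, uniformly in $l$. This limit is not a Hardy–Weinberg law, because its homozygosity $\mathbb E\|\alpha\|^2$ exceeds $\|\mathbb E\alpha\|^2$ (the Wahlund effect). The fitted marginal at a locus outside $\widehat S$ is a Hardy–Weinberg law, and these laws form a compact set. Hence $S_0\subset\widehat S$.

Now (20) gives $\widehat K\le(1+o(1))K$, so Theorem 2.2 applies to the fitted marginal on $S_0$. It gives recovery, and hence $\widehat K\ge(1-o(1))K$. Using (20) again, we get $|\widehat S|\le(1+o(1))L$.

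• **Case 2: $\nu<R+\rho^*(R)$.**

Choose $\nu-R<\rho<\rho^*(R)$, and take the mixture of Theorem 2.1. Mix it, with weight $1/n$, with a population having uniform allele frequencies. The result $P_1$ has at most $K_1=\lfloor Ke^{-cL}\rfloor$ components, and $P_0/P_1\le nA^{2L}$.

The inequality $KL(P,P')\le(2+\ln\max P/P')\,h^2(P,P')$ [6, Lemma 5] gives $n\,KL(P_0,P_1)\le Ke^{-cL}$. The positive part of a log-likelihood ratio has mean at most the divergence plus one. So w.h.p.
$$\max_{\theta\text{ in model }(K_1,S_0)}\ln\mathcal L(\theta)\ge-Ke^{-cL}. \tag{21}$$
The left side of (19) is then at least $-Ke^{-cL}$, which gives $\widehat K\le Ke^{-cL}$.

By (16), all likelihoods in the model $(K_1,S_0)$ are at most $e^{o(K)}\bar P$, for a single law $\bar P$ on samples that does not depend on $\alpha$. By (21), the true likelihood of the sample is w.h.p. at most $e^{o(K)}\bar P$ as well.

If the sample were drawn from $\bar P$ independently of $\alpha$, Hoeffding's inequality would bound the probability of a deviation $t$ in (15) by $2e^{-2t^2K}$. Its true probability is therefore at most $o(1)+2e^{o(K)-2t^2K}$. ∎

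## 4. Examples

### 4.1. Trading loci for individuals

Let $I_\mu=\mathbb E\,KL(W,\mathbb EW)$, which is less than $\ln G$. It is a genotype version of the informativeness of *Rosenberg et al.* (2003) [18].

**Proposition 4.1.** We have $\rho^*(R)=0$ if and only if $R\le I_\mu$.

**Proof of Proposition 4.1.** Let $R<I_\mu$. The construction in Case 1 of Lemma 2.2 works for every $\rho>0$, with $\beta=1$, $a=0$ and $\ell=I_\mu-R-\delta$. The proof of Theorem 2.2 uses $\rho>\rho^*(R)$ only through that lemma, so its conclusion holds for every $\rho>0$. Theorem 2.1 then forces $\rho^*(R)=0$. Lower semicontinuity covers $R=I_\mu$.

Jensen's inequality under the law tilted by $W(x)$ gives
$$\sum_x\mathbb EW(x)\,\ln\mathbb EW(x)^\beta\ge\beta\,\mathbb E\sum_xW(x)\ln W(x)-I_\mu.$$
For $R>I_\mu$, it follows that $\Lambda'(0)\le(I_\mu-R)/\beta<0$. So every $\rho_\beta(R)$ is positive. The infimum over $\beta$ is attained, by the proof of Lemma 2.1. ∎

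There are thus three regimes.

| Limit $R$ of $(\ln K)/L$ | Critical sample size |
|---|---|
| $R\le I_\mu$ | $K^{1+o(1)}$ |
| $I_\mu<R<\ln G$ | $K^{1+\rho^*(R)/R+o(1)}$, with $0<\rho^*(R)\le C$ |
| $R>\ln G$ | no power of $K$ suffices |

In the middle regime, individuals cannot be assigned to their populations even when all parameters are known. Indeed, let $X\sim W_1$ and $I_\mu<s<R$. Any assignment rule succeeds with probability at most
$$\mathbb P\big(W_1(X)>e^{sL}(\mathbb EW)^{\otimes L}(X)\big)+e^{sL}\max_k\pi_k,$$
which tends to zero. The BIC nevertheless recovers the populations from a sample polynomial in $K$.

For biallelic loci with uniform $\mu$, we have $I_\mu=\ln3-1+\frac13\ln2\approx0.330$. The middle regime runs from about $0.91\ln K$ to $3.03\ln K$ loci. The argument of [1] requires about $1.82\ln K$ loci.

### 4.2. Weak differentiation

Let $\mu$ be the Dirichlet law with parameter $\bar\alpha(1-F_{ST})/F_{ST}$, for fixed positive ancestral frequencies $\bar\alpha$. Choose $\sigma$ having $\sqrt{W(\bar\alpha)}$ as an eigenvector with eigenvalue $e^{-R/2}$.

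The quantity $(\mathbb EW^\beta)^{1/\beta}$ lies between $\exp\mathbb E\ln W$ and $\mathbb EW$, and both tend to $W(\bar\alpha)$ as $F_{ST}\to0$. Hence $J(u,\sigma)-R/\beta\to uR/2$, uniformly in $\beta$. Since $u$ is arbitrary, $\rho^*(R)\to\infty$.

For given $R$ and $\nu$, the BIC therefore underestimates $K$ whenever $F_{ST}$ is small enough. This is an asymptotic counterpart of the behaviour reported in [20].

## 5. Discussion

Under $(\mathcal H_1)$ and $(\mathcal H_2)$, the BIC finds the number of populations at the same sample-size exponent at which any method can first locate them. Knowing the law of the allele frequencies does not improve this exponent. The counting bound of [20] is attained on the exponential scale, with samples polynomial in $K$.

The results have limits. They are asymptotic and leave open the boundaries $\nu=R+\rho^*(R)$ and, for recovery, $R=\ln G$. They do not give the equalities $\widehat K=K$ and $\widehat S=S_0$, nor estimates of the individual proportions. The impossibility statement (15) concerns locating the populations, and does not exclude estimating their number by other means from fewer individuals. Finally, they concern the global maximizer of the BIC. Whether EM with a stepwise search reaches the same threshold remains open.

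## References

1. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.
2. H. Avron, C. Boutsidis. Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34, 2013.
3. D. Balding, R. Nichols. A method for quantifying differentiation between populations at multi-allelic loci and its implications for investigating identity and paternity. *Genetica* 96, 1995.
4. A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.* 2, 2002.
5. A. Bhaskara, M. Charikar, A. Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. *COLT*, 2014.
6. L. Birgé, P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4, 1998.
7. A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335.
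8. D. Bontemps, W. Toussile. Clustering and variable selection for categorical multivariate data. *Electron. J. Stat.* 7, 2013.
9. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
10. B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
11. S. Gordon, E. Jahn, B. Mazaheri, Y. Rabani, L. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. arXiv:2309.13993.
12. A. Massarenti, M. Mella. Bronowski's conjecture and the identifiability of projective varieties. arXiv:2210.13524.
13. J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
14. A. Najafi, A. Motahari, H. Rabiee. Reliable clustering of Bernoulli mixture models. arXiv:1710.02101.
15. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–1981.
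16. J. Pritchard, M. Stephens, P. Donnelly. Inference of population structure using multilocus genotype data. *Genetics* 155, 2000.
17. E. Romanov, T. Bendory, O. Ordentlich. On the role of channel capacity in learning Gaussian mixture models. *COLT*, 2022. arXiv:2202.07707.
18. N. Rosenberg, L. Li, R. Ward, J. Pritchard. Informativeness of genetic markers for inference of ancestry. *Am. J. Hum. Genet.* 73, 2003.
19. B. Schumacher. Quantum coding. *Phys. Rev. A* 51, 1995.
20. W. Toussile, E. Gassiat. Model-based clustering using multi-allelic loci data with loci selection. arXiv:0812.1388.
21. D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 1987.
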